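\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\G{{\mathcal G}}
\def\K{{\mathcal K}}
\def\U{{\mathcal U}}
\def\T{{\mathcal T}}
\def\ZZ{{\mathcal Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Markov perfect equilibria and the mean field limit]{Markov perfect equilibria of the relative consumption and investment game need not converge to the mean field equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study wealth-dependent equilibria of the $n$-agent consumption and investment game of Lacker and Soret. Suppose the agents' types lie in a compact set, with risk tolerance below one and positive common and idiosyncratic volatility. Suppose also that, in the known explicit equilibrium, investment lowers every agent's certainty equivalent at a rate bounded away from zero. For large $n$ we then construct a continuum of exact Markov perfect equilibria in bounded, measurable, nondegenerate feedback strategies. In them the population alternates between nearly the explicit portfolios and holding almost no stock. As $n\to\infty$ they converge to the mean field equilibrium of a different market, slowed down by an arbitrary factor. For $n\ge3$ identical agents with idiosyncratic noise and non-logarithmic utility, the sign condition is sharp among symmetric nondegenerate equilibria that depend on time and geometric mean wealth. In that class, an explicit inequality decides uniqueness, and we find all equilibrium payoffs.
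\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask what happens in the game of Lacker and Soret \cite{LS} when agents react to each other's wealth. The model is recalled in Section \ref{se:n}. Each of $n$ agents consumes, and invests in a bond and in her own lognormal stock. She applies a CRRA utility to her consumption and terminal wealth, each divided by a power of its geometric average over the population. Lacker and Soret found the only equilibrium with constant portfolios and continuous deterministic consumption, which they call \emph{strong}. They noted that it is also a Markovian equilibrium, and they identified its limit as the equilibrium of a mean field game. Two questions remain. Does the $n$-agent game have other Markovian equilibria? If so, does the mean field game describe them when $n$ is large? Lacker and Zariphopoulou \cite[Section 2.1]{LZ} state the first as an open problem for the exponential model without consumption.

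We show that, on an explicit open set of parameters, other equilibria exist and the mean field game misses them. The deciding quantity is the rate $r_i$ at which investment, by agent $i$ and by her competitors, changes her certainty equivalent in the strong equilibrium. It is positive for a Merton investor, but competition can make it negative. Suppose the types lie in a compact set, with risk tolerances below one and both volatilities positive, and suppose the rates $r_i$ are uniformly negative. Then, for any $\alpha\in(0,1)$ and all large $n$, there is a Markov perfect equilibrium in which the population invests as in \cite{LS} for about a fraction $\alpha$ of the time and is almost entirely in bonds otherwise (Theorem \ref{th:main}). The limit is the mean field equilibrium of a market running at speed $\alpha$ (Theorem \ref{th:mf}). These equilibria are exact from every initial state, and for each $n$ the log-wealth process is uniformly nondegenerate. For identical agents, the sign of $r_i$ is precisely the threshold for uniqueness among symmetric nondegenerate equilibria that depend on time and geometric mean wealth (Theorem \ref{th:sym}).

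The mechanism is simple. An agent has weight $1/n$ in the average wealth. But when everyone else holds a position of order $1/n$, she alone can change the \emph{volatility} of that average by a factor of order one. She can therefore end a calm period, and she refrains because calm is good for her. That small players stay influential when aggregate noise is small enough is familiar from Fudenberg, Levine and Pesendorfer \cite{FLP}. Here the players choose the size of the noise themselves.

The closest work on uniqueness concerns the mean field game. Fu \cite{Fu} proved that the equilibrium of \cite{LS} is unique among bounded strategies, and Fu and Horst \cite{FH} treat recursive utility. For closed-loop equilibria with uncontrolled volatility, convergence to mean field equilibria was established in \cite{CDLL,Lacker,LLF,Djete}. Convergence results with controlled volatility, such as \cite{JT,BH}, go through the stochastic maximum principle. Cardaliaguet and Rainer \cite{CR} obtained limits that are not mean field equilibria, using an ergodic cost, approximate equilibria and strategies with memory. Our equilibria are exact and have no memory, and the horizon is finite.

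Our argument rests on the fact that the Nash system of this game is not everywhere parabolic. For identical agents it reduces to a scalar forward-backward equation, a type for which H\"ollig \cite{Hollig} found infinitely many solutions. Bressan and Shen \cite{BS} observed ill-posedness of first-order Nash systems. We build solutions by the Baire category form of convex integration \cite{DM,Kirchheim,DLS}; see \cite{MRS} for convex integration in parabolic systems. The method is standard. The new steps are to find the configuration it needs inside this game and to show that the resulting rough solutions are equilibria.

Section \ref{se:n} states and proves the $n$-agent results. Section \ref{se:mf} passes to the limit, and Section \ref{se:disc} interprets the threshold and notes what remains open.

\section{The $n$-agent game}\label{se:n}

Let $n\ge2$. Agent $i$ has type $\zeta_i=(X^i_0,\delta_i,\theta_i,\epsilon_i,\mu_i,\nu_i,\sigma_i)$, where $X^i_0,\delta_i,\epsilon_i,\mu_i>0$, $\theta_i\in[0,1]$ and $\sigma_i\ge0$. \emph{Throughout, we assume $\nu_i>0$ and $\delta_i\ne1$.} Set
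\[
p_i=1-1/\delta_i,\qquad U_i(y)=y^{p_i}/p_i,\qquad \Sigma_i=\sigma_i^2+\nu_i^2,\qquad a_i=1-\theta_i/n.
\]
For $v\in\R^n$ we write $\av v=\frac1n\sum_kv_k$ and $|v|=\max_k|v_k|$. Products and quotients of vectors are entrywise, and a bar denotes a geometric mean.

Agent $i$ holds a fraction $\pi^i$ of her wealth in her stock and consumes at rate $c^i$ per unit of wealth. Her log-wealth $x^i=\log X^i$ solves
\begin{equation}\label{eq:state}
dx^i_t=\big(\mu_i\pi^i_t-\tfrac12\Sigma_i(\pi^i_t)^2-c^i_t\big)dt+\pi^i_t(\nu_i\,dW^i_t+\sigma_i\,dB_t),
\end{equation}
with independent Brownian motions $B,W^1,\dots,W^n$. Her payoff from time $t$ is
\[
J_i=\E\Big[\int_t^TU_i\big(c^i_uX^i_u(\overline c_u\overline X_u)^{-\theta_i}\big)du+\epsilon_iU_i\big(X^i_T\overline X_T^{-\theta_i}\big)\Big].
\]

\begin{definition}\label{def:mpe}
A \emph{feedback profile} is a Borel map $(\pi,c):[0,T]\times\R^n\to\R^n\times(0,\infty)^n$ such that all $|\pi_i|$ and $c_i$ are bounded and bounded away from zero. An \emph{$i$-play} from $(t,x)$ is a weak solution of \eqref{eq:state} started there, in which the agents $k\ne i$ use the profile and agent $i$ uses any progressively measurable $(\pi^i,c^i)$ with $c^i>0$ and $\E\int_t^T((\pi^i_u)^2+(c^i_u)^2)du<\infty$. The play is \emph{conforming} if she also uses the profile.

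The profile is a \emph{Markov perfect equilibrium} if, for every $(t,x)$ and $i$, every conforming play pays agent $i$ at least as much as every $i$-play. It is a \emph{benchmark equilibrium} if, in addition, all agents use the same function of $(t,\av x)=(t,\log\overline X)$.
\end{definition}

Conforming plays exist by (K2) below, as do the plays generated by any other feedback of the same kind. In equilibrium, all conforming plays from $(t,x)$ give the same payoffs. We write these as
\begin{equation}\label{eq:V}
V_i(t,x)=U_i\big(\exp(x_i-\theta_i\av x+w_i(t,x))\big)
\end{equation}
and call $w=(w_1,\dots,w_n)$ the \emph{value} of the equilibrium.

We next put the strong equilibrium in a convenient form. The contribution of a portfolio vector $\pi\in\R^n$ to the growth rate of agent $i$'s certainty equivalent is
\begin{align*}
f_i(\pi)={}&\mu_i\pi_i-\tfrac12\Sigma_i\pi_i^2-\theta_i\av{\mu\pi-\tfrac12\Sigma\pi^2}\\
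&+\frac{p_i}2\Big[(\sigma_i\pi_i-\theta_i\av{\sigma\pi})^2+\Big(1-\frac{2\theta_i}n\Big)\nu_i^2\pi_i^2+\frac{\theta_i^2}n\av{\nu^2\pi^2}\Big].
\end{align*}
We have $\partial_{\pi_i}f_i=a_i(\mu-A\pi)_i$, where
\[
A\pi=(\Sigma/\delta+p\theta\nu^2/n)\pi+p\theta\sigma\av{\sigma\pi}.
\]
The portfolios of the strong equilibrium and their growth rates are
\[
\pi^*=A^{-1}\mu,\qquad r=f(\pi^*).
\]
In the notation of \cite{LS}, $\rho_i=p_ir_i$. For any $\varrho\in\R^n$, define
\begin{gather*}
\beta=\theta(\delta-1)\frac{\av{(\delta-1)\varrho}}{1+\av{\theta(\delta-1)}}-(\delta-1)\varrho,\qquad
\log\lambda=\theta(\delta-1)\frac{\av{\delta\log\epsilon}}{1+\av{\theta(\delta-1)}}-\delta\log\epsilon,\\
c^{[\varrho]}(t)=\Big(\frac{e^{-\beta(T-t)}}{\lambda}+\int_0^{T-t}e^{-\beta u}du\Big)^{-1},\qquad
w^{[\varrho]}=\frac{\log c^{[\varrho]}}{1-\delta}-\theta\av{\log c^{[\varrho]}}.
\end{gather*}
The strong equilibrium of \cite{LS} is $(\pi^*,c^{[r]})$, and its value is $w^{[r]}$. Replacing $(\mu,\nu,\sigma)$ by $(\alpha\mu,\sqrt\alpha\,\nu,\sqrt\alpha\,\sigma)$ leaves $\pi^*$ unchanged and replaces $r$ by $\alpha r$. We call this the \emph{market at speed $\alpha$}.

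Our main result is the following.

\begin{theorem}\label{th:main}
Let $\ZZ_0$ be a compact set of types with $\delta<1$, $\nu>0$ and $\sigma>0$, and let $\varepsilon\in(0,1/2)$. There are $n_0$ and $C$ with the following property. Suppose $n\ge n_0$, all types lie in $\ZZ_0$, and $r_i\le-\varepsilon$ for all $i$. Then for every $\alpha\in[\varepsilon,1-\varepsilon]$ there are a Markov perfect equilibrium $(\pi,c)$, with value $w$, and a Borel set $\T\subset[0,T]\times\R^n$ such that:
\begin{enumerate}
\item[(i)] $|\pi-\pi^*|\le C/n$ on $\T$, and $0<\pi_i\le C/n$ for all $i$ off $\T$. For a.e.\ $t$, each case occurs on a set of $x$ of positive measure.
\item[(ii)] $c$ is continuous, and $|c-c^{[\alpha r]}|+|w-w^{[\alpha r]}|\le C/n$ everywhere.
\item[(iii)] In every conforming play from time $0$,
\[
\E\sup_{t\le T}\Big|\int_0^t1_\T(u,x_u)\,du-\alpha t\Big|\le C/n.
\]
\end{enumerate}
These equilibria yield a continuum of payoff vectors.
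\end{theorem}

For identical agents, the sign condition is sharp in the class of benchmark equilibria. In that case we identify constant vectors with scalars, and we put $\Sigma_{\rm av}=\sigma^2+\nu^2/n$.

\begin{theorem}[Identical agents]\label{th:sym}
Let $n\ge3$, and suppose the agents differ only in initial wealth. Then $r<0$ if and only if
\begin{equation}\label{eq:threshold}
\theta(1-\delta)(\Sigma-\theta\Sigma_{\rm av})>(1-\theta)\Sigma.
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:threshold} fails, the strong equilibrium is the only benchmark equilibrium, up to changes on a Lebesgue null set.
\item[(ii)] If \eqref{eq:threshold} holds, then for every $x$ the values $w(0,x)$ of benchmark equilibria form exactly the nonempty interval $[w^{[r]}(0),\,w^{[0]}(0))$.
\end{enumerate}
\end{theorem}

The rest of this section proves these theorems. We use three results of Krylov on It\^o processes in $\R^d$ with drift $b$ and covariance rate $\mathsf a$.
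\begin{enumerate}
\item[(K1)] If $\E\int_0^T(|b_t|+\operatorname{tr}\mathsf a_t)dt<\infty$, there is $N<\infty$ such that, for all Borel $g$, $\E\int_0^T(\det\mathsf a_t)^{1/(d+1)}|g(t,x_t)|dt\le N\|g\|_{L^{d+1}}$ \cite{Krylov86}.
\item[(K2)] An equation with bounded Borel coefficients and uniformly positive definite covariance has a weak solution \cite[Section 2.6]{Krylov}.
\item[(K3)] If $b$ and $\mathsf a$ are bounded and $\mathsf a$ is uniformly positive definite, It\^o's formula holds for functions in $W^{1,2}_{d+1,\rm loc}$ \cite[Section 2.10]{Krylov}.
\end{enumerate}

\medskip\noindent\textbf{The Nash system.}
Let $w\in C^{1,2}$ satisfy $w(T,\cdot)=(\log\epsilon)/p$, and define $V_i$ by \eqref{eq:V}. Let $Y$ be the sum of $V_i(t,x_t)$ and agent $i$'s accumulated utility of consumption. By It\^o's formula, $Y$ has drift $p_iV_i\,\G_i$, where $p_iV_i>0$ and
\[
\G_i=\partial_tw_i+H_i(\pi;Dw,D^2w)+K_i(c;w,Dw).
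\]
Here, writing $q_{ik}$ for $\partial_kw_i$, $M_{i,kl}$ for $\partial_{kl}w_i$, and $g_{ik}=1_{\{i=k\}}-\theta_i/n+q_{ik}$,
\begin{align*}
H_i(\pi;q,M)&=\sum_kg_{ik}\big(\mu_k\pi_k-\tfrac12\Sigma_k\pi_k^2\big)+\frac12\sum_{k,l}\big(\sigma_k\sigma_l+\nu_k^21_{\{k=l\}}\big)\pi_k\pi_l\big(p_ig_{ik}g_{il}+M_{i,kl}\big),\\
K_i(c;w,q)&=e^{-p_iw_i}U_i(c_i\overline c^{\,-\theta_i})-\sum_kg_{ik}c_k.
\end{align*}
Note that $H(\pi;0,0)=f(\pi)$.

The function $K_i$ is strictly concave in $c_i$, and it has a maximizer exactly when $g_{ii}>0$. The first order conditions are
\begin{equation}\label{eq:cfoc}
\log c_i+\theta_i(\delta_i-1)\av{\log c}=(1-\delta_i)w_i+\delta_i\log(a_i/g_{ii}).
\end{equation}
Since $1+\av{\theta(\delta-1)}>0$, they have a unique solution $c=\mathsf c(w,q)$, which is smooth in $(w,q)$. Set $k(w,q)=K(\mathsf c(w,q);w,q)$. At $q=0$ we have $k=\mathsf c/(\delta-1)+\theta\av{\mathsf c}$. Because $c^{[\varrho]}$ solves $\dot c=c(c-\beta)$, and $\beta=-(\delta-1)(\varrho+\theta\av\beta)$, we find
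\begin{equation}\label{eq:ode}
\mathsf c(w^{[\varrho]},0)=c^{[\varrho]},\qquad \partial_tw^{[\varrho]}+k(w^{[\varrho]},0)=-\varrho,\qquad w^{[\varrho]}(T)=(\log\epsilon)/p.
\end{equation}

Put $\tau=\partial_tw+k(w,Dw)$. The Nash system asks that $\tau+H(\pi;Dw,D^2w)=0$ at a Nash equilibrium $\pi$ of the static game with payoffs $H_i$. We will solve it by making $D^2w$ oscillate while $\tau$ and $Dw$ stay almost constant.

\medskip\noindent\textbf{Oscillating solutions.}
Let $\mathbb M$ be the Euclidean space of $m$-tuples of symmetric $d\times d$ matrices. For $s\in\R^m$ and $\xi\in\R^d$, let $Z(s,\xi)=(s_i\xi\xi^\top)_{i\le m}$. For $w:[0,T]\times\R^d\to\R^m$, write $j(w)=(L(w,\partial_tw,Dw),D^2w)$, where $L$ is a given continuous map into some $\R^N$. Periodic means $\mathbb Z^d$-periodic in space, and the $C^1$ norm includes the time derivative.

\begin{lemma}\label{le:ci}
Let $\U\subset\R^N\times\mathbb M$ be bounded and open, and let $\K$ be closed. Suppose each point of $\U$ lies on an open segment contained in $\U$, with direction of the form $(0,Z(s,\xi))$ and both endpoints in $\K$. Let $w^0$ be smooth and periodic, with $j(w^0)\in\U$ everywhere. Then for each $\eta>0$ there is a periodic $w\in C^1$, with $D^2w\in L^\infty$, such that $\|w-w^0\|_{C^1}\le\eta$, $w=w^0$ at $t=0$ and $t=T$, and $j(w)\in\K$ a.e.
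\end{lemma}

\begin{proof}
We follow \cite{Kirchheim,DLS}. Let $\mathcal X_0$ consist of the smooth periodic $v$ with $j(v)\in\U$ everywhere, $\|v-w^0\|_{C^1}<\eta$, and $v=w^0$ at $t=0,T$. Let $\mathcal X$ be its closure in $C^1$. Hessians are uniformly bounded on $\mathcal X$. By mollification, the map $D^2:\mathcal X\to L^2([0,T]\times\R^d/\mathbb Z^d)$ is a pointwise limit of continuous maps. By Baire's theorem it has a point of continuity $w$.

Let $v\in\mathcal X_0$ and $e_v=\operatorname{dist}(j(v),\K)$. We claim that arbitrarily close to $v$ in $C^1$ there is $v'\in\mathcal X_0$ with
\begin{equation}\label{eq:perturb}
\|D^2v'-D^2v\|_{L^2}^2\ge\tfrac1{200}\|e_v\|_{L^2}^2.
\end{equation}
At an interior point $y$ with $e_v(y)>0$, the hypothesis gives $Z_y=Z(s_y,\xi_y)$, of norm $e_v(y)/2$, with $j(v)(y)+[-1,1](0,Z_y)\subset\U$. On every small closed ball $O_y$ about $y$ we have $e_v\le2e_v(y)$, and the compact set $j(v)(O_y)+[-1,1](0,Z_y)$ lies in $\U$. By Vitali's theorem, finitely many disjoint such balls carry half of $\int e_v^2$. Choose smooth cutoffs $0\le\chi_y\le1$ supported in them, with $\int\chi_y^2\ge\operatorname{vol}(O_y)/2$, and let
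\[
v'=v+h^2\sum_y\chi_y\,s_y\cos(\xi_y\cdot x/h),
\]
extended periodically. Then $\|v'-v\|_{C^1}=O(h)$ and $D^2(v'-v)=-\sum_y\chi_yZ_y\cos(\xi_y\cdot x/h)+O(h)$. Hence $v'\in\mathcal X_0$ for small $h$. As $h\to0$, the left side of \eqref{eq:perturb} tends to $\frac12\sum_y\|Z_y\|^2\int\chi_y^2\ge\frac1{128}\int e_v^2$. This proves the claim.

Take $v_l\in\mathcal X_0$ converging to $w$, and $v_l'$ as in \eqref{eq:perturb} also converging to $w$. Both sequences of Hessians converge to $D^2w$ in $L^2$. Thus $e_{v_l}\to0$ in $L^2$, and $j(w)\in\K$ a.e.
\end{proof}

We now describe the finite-dimensional object to which the lemma will be applied, with $d=m=n$.

\begin{definition}\label{def:conn}
A \emph{connection} consists of $\tau^0\in\R^n$, $\pi^\pm\in(0,\infty)^n$, and Hessians $M^-=-Z(s,\xi)$ and $M^+=\kappa n^{-2}Z(s,\xi)$, where $s,\xi\in(0,\infty)^n$ and $\kappa>0$, with the following properties.
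\begin{enumerate}
\item[(C1)] Each $H_i(\cdot\,;0,M^\pm)$ is strictly concave in $\pi_i$, the vector $\pi^\pm$ is a Nash equilibrium of this static game, and $\tau^0+H(\pi^\pm;0,M^\pm)=0$.
\item[(C2)] The first order conditions of these two games, which are linear in $\pi$, are nonsingular. Their solutions therefore extend to smooth equilibria $\Pi^\pm(q,M)$ near $(0,M^\pm)$. Put $R^\pm(\tau,q,M)=\tau+H(\Pi^\pm(q,M);q,M)$.
\item[(C3)] As $\dot Z$ ranges over the image of the derivative of $Z$ at $(s,\xi)$, and $\gamma$ over $\R$, the pair $\big(D_MR^-[\dot Z],\,D_MR^+[\dot Z+\gamma Z(s,\xi)]\big)$ takes all values in $\R^n\times\R^n$. The derivatives are taken at $(\tau^0,0,M^\pm)$.
\end{enumerate}
For identical agents, a \emph{scalar connection} is defined in the same way, with $\xi=(1,\dots,1)$ held fixed and all data and variations restricted to those of a common function of $(t,\av x)$. Then $\tau,q,M,\pi$ and $R^\pm$ are scalars.
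\end{definition}

By (C1), $\tau^0+f(\pi^-)$ is a positive multiple of $s$, and $\tau^0+f(\pi^+)$ is a negative multiple. So there is a unique $\alpha\in(0,1)$, the \emph{speed} of the connection, with
\begin{equation}\label{eq:speed}
-\tau^0=\alpha f(\pi^+)+(1-\alpha)f(\pi^-).
\end{equation}

\begin{proposition}\label{pr:eq}
Fix a connection, and let $w^0=w^{[-\tau^0]}$. For every small $\eta>0$ there are a Markov perfect equilibrium and a Borel set $\T$ with the following properties.
\begin{enumerate}
\item[(a)] The value satisfies $\|w-w^0\|_{C^1}\le\eta$ and $w(0,\cdot)=w^0(0)$, and consumption is $\mathsf c(w,Dw)$.
\item[(b)] The portfolio is $\pi^++O(\eta)$ on $\T$ and $\pi^-+O(\eta)$ off $\T$. For a.e.\ $t$, both cases occur on sets of positive measure.
\item[(c)] In every conforming play from time $0$, $\E\sup_t|\int_0^t1_\T(u,x_u)du-\alpha t|=O(\eta)$.
\end{enumerate}
The implied constants may depend on $n$, the types and the connection. A scalar connection yields a benchmark equilibrium with the same properties.
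\end{proposition}

\begin{proof}
\emph{Step 1: A solution of the Nash system.} Write $M^+-M^-=Z(s^0,\xi^0)$ and $\ell=(\tau,q)$. Consider all $(\ell,N,s,\xi)$ at distance less than $\eta$ from $((\tau^0,0),M^-,s^0,\xi^0)$ such that
\[
R^-(\ell,N)=0,\qquad R^+(\ell,N+Z(s,\xi))=0.
\]
Let $\U$ be the union of the segments $\{(\ell,N+uZ(s,\xi)):0<u<1\}$, and let $\K$ be the closure of the set of their endpoints.

We check that $\U$ is open. Given $(\ell,M)\in\U$, consider the equations
\[
R^-(\ell,M-uZ(s,\xi))=0,\qquad R^+(\ell,M+(1-u)Z(s,\xi))=0
\]
in the unknowns $(s,\xi,u)$. Let $\dot Z$ be the variation of $Z$, and put $\dot Z_1=\dot Z+(\dot u/u)Z$, which ranges over the same space as $\dot Z$. The linearization of the two equations is
\[
\Big(-u\,D_MR^-[\dot Z_1],\ (1-u)\,D_MR^+\Big[\dot Z_1-\frac{\dot u}{u(1-u)}Z\Big]\Big).
\]
Condition (C3) is open and does not involve $u$. So for small $\eta$ this map is onto at every point of $\U$. By the implicit function theorem, $\U$ is open.

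Take $L=(\partial_tw+k(w,Dw),Dw)$, which is needed only for small $Dw$. By \eqref{eq:ode}, $j(w^0)=(\tau^0,0,0)\in\U$. Let $w$ be given by Lemma \ref{le:ci}.

\emph{Step 2: The profile.} Let $w^l\in C^{1,2}$ be the spatial mollification of $w$ at scale $1/l$. Then $w^l\to w$ in $C^1$, and $D^2w^l$ stays within $O(\eta)$ of the segment $[M^-,M^+]$. Let $E$ be the set of points at which $j(w^l)$ converges to an element of $\K$. It is Borel and has full measure. On $E$, let $D^2w$ denote the limit of the Hessians, and set $\pi=\Pi^\pm(Dw,D^2w)$ according to whether $D^2w$ is near $M^+$ or $M^-$. Off $E$, set $\pi=\pi^+$. Set $c=\mathsf c(w,Dw)$ everywhere. Let $\T$ be the complement of the set where $\Pi^-$ is used. By periodicity, $D^2w(t,\cdot)$ has mean zero, and this gives (b).

\emph{Step 3: The drift under a deviation.} Fix an $i$-play, and let $\G_i^l$ be computed from $w^l$ and the actions actually played. When $(t,x_t)\in E$, we have $\lim_l\G^l_i\le0$, with equality if agent $i$ conforms.

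The determinant of the covariance rate of $x$ is a positive constant times $\prod_k(\pi^k_t)^2$. By (K1), we therefore have $\pi^i_t=0$ for almost all $(t,\omega)$ with $(t,x_t)\notin E$. At such times the portfolio vector is $\pi^+$ with its $i$th entry replaced by zero; call it $\pi^0$. The function $H_i$ is nondecreasing in the matrix $M_i$, and $M_i^-\le M_i^+$. Hence
\[
\limsup_l\G_i^l\le\tau_i^0+H_i(\pi^0;0,M^+)+O(\eta).
\]
For small $\eta$ the right side is negative, by (C1) and $\pi_i^+\ne0$.

Finally, $\G_i^l\le C(1+(\pi_t^i)^2)$, and the stochastic integrals in It\^o's formula converge because $w^l\to w$ in $C^1$. By Fatou's lemma, the process $Y$ built from $w$ is a local supermartingale. A conforming play spends no time off $E$ and has bounded controls, so in that case $Y$ is a true martingale and the payoff is \eqref{eq:V}.

\emph{Step 4: Removing the localization.} If $p_i>0$, then $Y\ge0$, so $Y$ is a supermartingale. Let $p_i<0$. We may assume $J_i>-\infty$. The process $y=x^i-\theta_i\av x$ has drift bounded above and a square-integrable martingale part. For any stopping time $S\le T$, Jensen's inequality gives
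\[
e^{p_iy_S}\le C\,\E[e^{p_iy_T}\mid\mathcal F_S].
\]
As $J_i$ is finite and $w$ is bounded, $Y$ is of class (D), and it is again a supermartingale. In both cases $J_i$ is at most the value of $V_i$ at the starting point. The profile is thus a Markov perfect equilibrium with value $w$, and (a) holds.

\emph{Step 5: Occupation times.} In a conforming play, apply It\^o's formula to $w_i-w_i^0$, by mollification as in Step 3. Since $R^\pm=0$, the drift is $-\tau^0_i-f_i(\pi_t)+O(\eta)$. By \eqref{eq:speed}, this equals
\[
(f_i(\pi^-)-f_i(\pi^+))(1_\T-\alpha)+O(\eta).
\]
The first factor is positive, while $w_i-w_i^0$ and its volatility are $O(\eta)$. Doob's inequality gives (c).

For a scalar connection, apply Lemma \ref{le:ci} with $d=m=1$ and mollify in the variable $\av x$. The rest of the proof is unchanged.
\end{proof}

\medskip\noindent\textbf{Finding a connection.}

\begin{proof}[Proof of Theorem \ref{th:main}]
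We construct a connection of speed $\alpha$ with
\begin{equation}\label{eq:goal}
\pi^+=\pi^*+O(1/n),\qquad \pi^-=O(1/n),\qquad \tau^0=-\alpha r+O(1/n).
\end{equation}
Then (i)--(iii) follow from Proposition \ref{pr:eq}, with $\eta$ chosen after $n$.

In this proof, constants depend only on $\ZZ_0$, $\varepsilon$ and $T$, and all estimates are in the maximum norm. The maps that occur are built from averages and entrywise smooth operations, which is why the bounds do not depend on $n$.

We first record a property of $A$. Since $p<0$, we have $Av=hv-(-p)\theta\sigma\av{\sigma v}$ with $h\ge(1-p)\sigma^2$. Thus $\av{(-p)\theta\sigma^2/h}\le1-\min_i\delta_i$. Solving for $\av{\sigma v}$ shows that $A^{-1}$ is uniformly bounded and that $A^{-1}g\ge g/h$ for $g\ge0$. In particular, the entries of $\pi^*$ are bounded below. The matrix remains invertible, with a positivity preserving inverse, if $h$ is increased.

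\emph{Step 1: The equations.} Let $Q=\av{\sigma\xi\pi^+}^2+\frac1n\av{(\nu\xi\pi^+)^2}$ and $P=1+n\av{(\nu\xi\pi^-)^2}$. Under the normalization \eqref{e5}, the first order conditions and the identities in (C1) read
\begin{align}
a(\mu-A\pi^+)+\tfrac1n\kappa s\xi\big(\sigma\av{\sigma\xi\pi^+}+\tfrac1n\nu^2\xi\pi^+\big)&=0,\label{e1}\\
\tau^0+f(\pi^+)+\tfrac12\kappa Qs&=0,\label{e2}\\
a(\mu-A\pi^-)-s\xi(\sigma+\nu^2\xi\pi^-)&=0,\label{e3}\\
\tau^0+f(\pi^-)-\tfrac12Ps&=0,\label{e4}\\
\av{\sigma\xi\pi^-}-\tfrac1n&=0.\label{e5}
\end{align}
Let $\xi^*=-\mu/(2\alpha\sigma r)$, and let $(\pi^+,\xi)$ range over a small ball of fixed radius about $(\pi^*,\xi^*)$. Let every entry of $\pi^-$ equal $1/(n\av{\sigma\xi})$, define $\tau^0$ by \eqref{eq:speed}, and set
\[
s=\frac{2\alpha(f(\pi^-)-f(\pi^+))}P,\qquad \kappa=\frac{(1-\alpha)P}{\alpha Q}.
\]
Then \eqref{e2}, \eqref{e4} and \eqref{e5} hold. The quantities $\pi^-$, $f(\pi^-)$ and $P-1$ are $O(1/n)$, together with their derivatives in $(\pi^+,\xi)$. The two remaining equations become
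\[
\pi^+=\pi^*+\tfrac1nG_1(\pi^+,\xi),\qquad \xi=-\frac{\mu}{2\alpha\sigma f(\pi^+)}+\tfrac1nG_2(\pi^+,\xi),
\]
where $G_1$ and $G_2$ are uniformly bounded and Lipschitz. Inserting the first into the leading term of the second gives $\xi=\xi^*+\frac1nG_3(\pi^+,\xi)$, with $G_3$ of the same kind. For large $n$, the contraction principle gives a solution, which is continuous in $\alpha$ and satisfies \eqref{eq:goal}. The numbers $\kappa$ and $Q$ and the entries of $s$ and $\xi$ are bounded above and below by positive constants.

\emph{Step 2: Conditions (C1) and (C2).} We have $\partial^2_{\pi_i}H_i=\Sigma_i(-a_i+p_ia_i^2+M_{i,ii})$. This is negative at $M^\pm$, because $M^-_{i,ii}<0$ and $M^+_{i,ii}=O(n^{-2})$. So (C1) holds.

At $M^+$, the matrix of the first order conditions is $-A+O(1/n)$, which is invertible. At $M^-$, a vector $v$ in its kernel satisfies
\[
A'v+n\,s\xi\sigma\av{\sigma\xi v}=0,\qquad\text{where } A'v=aAv+s\nu^2\xi^2v.
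\]
The inverse of $A'$ preserves positivity, and $\av{\sigma\xi v}\big(1+n\av{\sigma\xi\,A'^{-1}(s\xi\sigma)}\big)=0$. Hence $\av{\sigma\xi v}=0$ and $v=0$. So (C2) holds.

\emph{Step 3: Condition (C3).} It suffices to show that the derivative of the left sides of \eqref{e1}--\eqref{e5} with respect to $(\pi^+,\pi^-,\xi,s,\kappa)$ is onto. Indeed, we can then vary \eqref{e2} and \eqref{e4} arbitrarily while preserving the first order conditions. Up to an operator of norm $O(1/n)$, this derivative sends $(\dot\pi^+,\dot\pi^-,\dot\xi,\dot s,\dot\kappa)$ to
\begin{align*}
h_1&=-A\dot\pi^+,\\
h_2&=Df(\pi^+)\dot\pi^++\tfrac12\kappa Q\dot s+\tfrac12\big(Q\dot\kappa+\kappa\,DQ[\dot\pi^+,\dot\xi]\big)s,\\
h_3&=-A'\dot\pi^--\sigma\xi\dot s-s\sigma\dot\xi,\\
h_4&=\mu\dot\pi^--\theta\av{\mu\dot\pi^-}-\tfrac12\dot s-\av{n\nu^2\xi^2\pi^-\dot\pi^-}s,\\
h_5&=\av{\sigma\xi\dot\pi^-}.
\end{align*}
All coefficients here are bounded. It is therefore enough to give this map a uniformly bounded right inverse.

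Let $h_1,\dots,h_5$ be given. The first line determines $\dot\pi^+$. Define $\dot s_0$ by $\frac12\kappa Q\dot s_0=h_2-Df(\pi^+)\dot\pi^+$, and put $g=h_4+\frac12\dot s_0$. We seek $\mu\dot\pi^-=g+y\theta+\gamma s$, with scalars $y=\av{\mu\dot\pi^-}$ and $\gamma$. Together with the fifth line, this requires
\[
(1-\av\theta)y-\av s\gamma=\av g,\qquad \av{\sigma\xi\theta/\mu}y+\av{\sigma\xi s/\mu}\gamma=h_5-\av{\sigma\xi g/\mu}.
\]
The determinant is $(1-\av\theta)\av{\sigma\xi s/\mu}+\av s\av{\sigma\xi\theta/\mu}$. It is at least $c_0(1-\av\theta)+c_0\av\theta=c_0$ for a constant $c_0>0$, so $y$, $\gamma$ and $\dot\pi^-$ are determined. The fourth line now holds with
\[
\dot s=\dot s_0+2\big(\gamma-\av{n\nu^2\xi^2\pi^-\dot\pi^-}\big)s.
\]
The third line determines $\dot\xi$. What remains of the second line is a multiple of $s$, and it determines $\dot\kappa$. Each step is uniformly bounded, which proves (C3).

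Finally, $\tau^0$ is continuous in $\alpha$ and, by \eqref{eq:goal}, not constant. The map $\varrho\mapsto w^{[\varrho]}(0)$ is injective, because $w^{[\varrho]}(0)$ determines $c^{[\varrho]}(0)$, then $\beta$, then $\varrho$. We thus obtain a continuum of payoff vectors.
\end{proof}

\medskip\noindent\textbf{The sharp threshold.}

\begin{proof}[Proof of Theorem \ref{th:sym}]
\emph{Step 1: The scalar equation.} Let $w_i=w(t,z)$ for all $i$, with $z=\av x$. Put
\[
\vartheta=\theta-w_z,\qquad A_\vartheta=\Sigma/\delta+p\vartheta\Sigma_{\rm av},\qquad D_\vartheta=A_\vartheta+p\vartheta\nu^2/n.
\]
Then $g_{ii}=1-\vartheta/n$. If all agents hold the same portfolio $\pi\ne0$, we have
\begin{align*}
H_i&=(1-\vartheta)\big(\mu\pi-\tfrac12\Sigma\pi^2\big)+\tfrac p2\pi^2\big((1-\vartheta)^2\Sigma_{\rm av}+\Sigma-\Sigma_{\rm av}\big)+\tfrac12\Sigma_{\rm av}\pi^2w_{zz},\\
n\,\partial_{\pi_i}H_i&=(n-\vartheta)(\mu-A_\vartheta\pi)+\Sigma_{\rm av}\pi w_{zz}.
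\end{align*}
The first order condition is therefore
\begin{equation}\label{eq:Gamma}
w_{zz}=\Gamma_\vartheta(\pi):=\frac{n-\vartheta}{\Sigma_{\rm av}}\Big(A_\vartheta-\frac\mu\pi\Big).
\end{equation}
When it holds, substitution gives
\begin{align}
H_i&=F_\vartheta(\pi):=\tfrac12\pi\big[(n-1)D_\vartheta\pi-(n-2+\vartheta)\mu\big],\label{eq:F}\\
\partial^2_{\pi_i}H_i&=-\frac{\Sigma(n-\vartheta)}{n^2\Sigma_{\rm av}}\Big(\frac{(n-1)\sigma^2}\delta+\frac\mu\pi\Big).\label{eq:soc}
\end{align}
We drop the subscript when $\vartheta=\theta$. The numbers $A$ and $D$ are positive, and both are at least $(1-\theta)\Sigma/\delta$. We have $\pi^*=\mu/A$, $\Gamma(\pi^*)=0$, and
\begin{equation}\label{eq:r}
r=F(\pi^*)=\frac{\mu^2}{2A^2}\big[(1-\theta)A+p\theta(\Sigma-\Sigma_{\rm av})\big].
\end{equation}
The bracket times $\delta$ equals $(1-\theta)\Sigma-\theta(1-\delta)(\Sigma-\theta\Sigma_{\rm av})$. This proves the first assertion.

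\emph{Step 2: Existence.} The strong equilibrium is a benchmark equilibrium, by Step 4 of the proof of Proposition \ref{pr:eq} applied to the smooth solution $w^{[r]}$. Now suppose $r<\varrho<0$. The convex parabola $F$ satisfies $F(0)=0>\varrho>F(\pi^*)$. So $F=\varrho$ has two simple roots, with $0<\pi^-<\pi^*<\pi^+$, and $\Gamma(\pi^-)<0<\Gamma(\pi^+)$. These data, with $\tau^0=-\varrho$, form a scalar connection. Indeed, (C1) follows from \eqref{eq:soc}, (C2) from $\Gamma'>0$, and (C3) from $F'(\pi^\pm)\ne0$. Proposition \ref{pr:eq} gives a benchmark equilibrium with $w(0,\cdot)=w^{[\varrho]}(0)$.

By \eqref{eq:ode}, $w^{[\varrho]}(0)$ is continuous and strictly increasing in the scalar $\varrho$. So the whole interval in (ii) is attained.

\emph{Step 3: Every benchmark equilibrium solves the equation.} Fix a benchmark equilibrium. Let agent $i$ use any bounded Borel feedback in $(t,z)$ whose consumption is bounded away from zero. Then $z=\av x$ solves a scalar equation with bounded coefficients. It is uniformly nondegenerate, thanks to the idiosyncratic noise of the other agents, so a play exists by (K2).

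In terms of $v=e^{pw}$, the equation $\G_i=0$ is linear:
\[
v_t+\mathsf av_{zz}+b_1v_z+b_0v+g=0,\qquad v(T,\cdot)=\epsilon.
\]
Its coefficients are bounded and measurable, and $\mathsf a$ is bounded away from zero. It has a solution with $v/\cosh z\in W^{1,2}_2([0,T]\times\R)$. Indeed, in one space dimension, testing the equation for $(v-\epsilon)/\cosh z$ against its second derivative gives the a priori $L^2$ estimate without any regularity of $\mathsf a$, and the method of continuity applies. By (K3), the payoff is $U(e^{x_i-\theta z})v(t,z)$. As the controls are bounded, $v$ is bounded and bounded away from zero.

Let $v=e^{pw}$ now correspond to conforming play. We claim that the prescribed action maximizes $\G_i$ for a.e.\ $(t,z)$. If not, some constant rational action gives $\G_i>0$ on a set of positive measure. Let agent $i$ use that action there and conform elsewhere, and let $v'$ be the associated solution. By (K3), she does at least as well as by conforming, from every starting point. By the equilibrium property she does no better. So $v'=v$, and $v$ solves the linear equation of the deviation a.e. This contradicts $\G_i>0$.

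Consequently, \eqref{eq:cfoc}, \eqref{eq:Gamma} and \eqref{eq:F} hold a.e., and \eqref{eq:soc} is nonpositive. By \eqref{eq:cfoc} and the bounds on $c$ and $w$, the quantity $n-\vartheta$ is bounded and bounded away from zero. Hence $w_z$, $w_{zz}$ and $w_t$ are bounded, and a.e.
\begin{equation}\label{eq:ae}
w_t+k(w,0)+F(\pi)=O(|w_z|),\qquad w_{zz}=\Gamma(\pi)+O(|w_z|).
\end{equation}

\emph{Step 4: Two algebraic bounds.} Let $\underline\pi=\min(\pi^*,\inf|\pi|)$ and $r'=\max(r,r\underline\pi/\pi^*)$. Thus $r'=r$ if $r\ge0$, and $r\le r'<0$ otherwise. We claim that there are measurable $\mathsf a_1$ and $\mathsf a_2$, bounded above and below by positive constants, such that a.e.
\begin{equation}\label{eq:sandwich}
r+\mathsf a_1\Gamma(\pi)\le F(\pi)\le r'+\mathsf a_2\Gamma(\pi).
\end{equation}
On the range of the feedback, $\Gamma(\pi)$ is comparable to $\pi-\pi^*$ when $\pi>0$, and to $1$ when $\pi<0$.

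For the upper bound, a large constant $\mathsf a_2$ works when $\pi\ge\pi^*$ or $\pi<0$. When $0<\pi<\pi^*$, use the identity
\[
F(\pi)=r\pi/\pi^*+\tfrac12(n-1)D\pi(\pi-\pi^*).
\]

For the lower bound, a large constant $\mathsf a_1$ works when $0<\pi\le\pi^*$. When $\pi>\pi^*$, a small one works, because $F$ is convex and
\[
F'(\pi^*)=\tfrac12\pi^*\big[(n-\theta)A+2p\theta(\Sigma-\Sigma_{\rm av})\big]>0.
\]
This is clear for $p>0$. For $p<0$ it follows from $n-\theta\ge2$ and $A>|p|(\Sigma-\Sigma_{\rm av})$.

When $\pi<0$, the sign of \eqref{eq:soc} forces $\sigma>0$ and $|\pi|\ge\delta\mu/((n-1)\sigma^2)$. Since $\delta D\ge(1-\theta)\sigma^2$, \eqref{eq:F} gives $F(\pi)\ge\delta\mu^2/(2\sigma^2)$. On the other hand, $(1-\theta)/A\le\delta/\Sigma$, and $A^2\ge4p\theta\Sigma\Sigma_{\rm av}/\delta$. So \eqref{eq:r} gives
\[
r\le\frac{\delta\mu^2}{2\Sigma}\Big(1+\frac{\Sigma-\Sigma_{\rm av}}{4\Sigma_{\rm av}}\Big)\le\frac{\delta\mu^2}{2\Sigma_{\rm av}}<\frac{\delta\mu^2}{2\sigma^2}.
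\]
A small constant $\mathsf a_1$ again works, and \eqref{eq:sandwich} is proved.

\emph{Step 5: Comparison.} By \eqref{eq:ode}, \eqref{eq:ae} and \eqref{eq:sandwich}, the function $u=w-w^{[r']}$ satisfies
\[
u_t+\mathsf a_2u_{zz}+b_1u_z+b_0u\ge0\quad\text{a.e.},\qquad u(T,\cdot)=0,
\]
for some bounded measurable $b_0$ and $b_1$. Apply (K3) along a diffusion with generator $\mathsf a_2\partial_{zz}+b_1\partial_z$, which exists by (K2). This gives $u\le0$. The same argument applies to $w^{[r]}-w$, so
\[
w^{[r]}\le w\le w^{[r']}.
\]
If $r<0$, then $r'<0$, and (ii) follows. If $r\ge0$, then $w=w^{[r]}$. In that case \eqref{eq:Gamma} and \eqref{eq:cfoc} give $\pi=\pi^*$ and $c=c^{[r]}$ a.e., which is (i).
\end{proof}

\section{The mean field limit}\label{se:mf}

We now let $n\to\infty$. Let $\zeta_1,\zeta_2,\dots$ lie in a compact set $\ZZ_0$ of types, and suppose $\frac1n\sum_{i\le n}\delta_{\zeta_i}$ converges weakly to $m$. Write $\E_m$ for integration against $m$. Uniformly in $i\le n$, the numbers $\pi_i^*$ and $r_i$ approach the values at $\zeta_i$ of
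\begin{align*}
\pi^\infty&=\frac{\delta\mu}\Sigma-\frac{\theta(\delta-1)\sigma}\Sigma\,\frac{\E_m[\delta\mu\sigma/\Sigma]}{1+\E_m[\theta(\delta-1)\sigma^2/\Sigma]},\\
r^\infty&=b^\infty-\theta\E_m[b^\infty]+\frac p2\Big[\big(\sigma\pi^\infty-\theta\E_m[\sigma\pi^\infty]\big)^2+(\nu\pi^\infty)^2\Big],
\end{align*}
where $b^\infty=\mu\pi^\infty-\frac12\Sigma(\pi^\infty)^2$. Define $c^\alpha(t,\zeta)$ and $w^\alpha(t,\zeta)$ by the formulas for $c^{[\varrho]}$ and $w^{[\varrho]}$, with $\varrho=\alpha r^\infty$ and with $\E_m$ in place of $\av\cdot$. By \cite{LS}, $(\pi^\infty,c^\alpha)$ is the strong mean field equilibrium of the market at speed $\alpha$. Its individual and average wealths follow
\begin{equation}\label{eq:limit}
\begin{split}
d\log X^i_t&=\big(\alpha b^\infty(\zeta_i)-c^\alpha(t,\zeta_i)\big)dt+\sqrt\alpha\,\pi^\infty(\zeta_i)(\nu_i\,dW^i_t+\sigma_i\,dB_t),\\
d\log\overline X_t&=\E_m[\alpha b^\infty-c^\alpha(t,\cdot)]\,dt+\sqrt\alpha\,\E_m[\sigma\pi^\infty]\,dB_t,
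\end{split}
\end{equation}
with $\log\overline X_0=\E_m[\log X_0]$. The mean field equilibrium of the actual market is the case $\alpha=1$.

\begin{theorem}\label{th:mf}
Suppose that $\delta<1$, $\nu>0$, $\sigma>0$ and $r^\infty<0$ on $\ZZ_0$, and let $\alpha\in(0,1)$. For all large $n$, the $n$-agent game in the actual market has a Markov perfect equilibrium such that the following hold as $n\to\infty$. Consumption rates and values converge uniformly to $c^\alpha$ and $w^\alpha$. For each $l$ and any choice of conforming plays, $(\overline X,X^1,\dots,X^l)$ converges in law on path space to \eqref{eq:limit}. The limits for different $\alpha$ are distinct, and each differs from the mean field equilibrium of the actual market.
\end{theorem}

\begin{proof}
By compactness, Theorem \ref{th:main} applies for some $\varepsilon$ and all large $n$. Its part (ii) gives the convergence of consumption rates and values. By part (i), $\pi^i_t=\pi^\infty(\zeta_i)1_\T(t,x_t)+o(1)$, uniformly in $i$, $t$ and $\omega$. By part (iii), the integrated drifts and the quadratic covariations of $(\av x,x^1,\dots,x^l)$ then converge, uniformly in probability, to the deterministic ones of \eqref{eq:limit}. The martingale central limit theorem \cite[Theorem 7.1.4]{EK} gives the convergence in law. The limiting variance of $\log\overline X_T$ is $\alpha T(\E_m[\sigma\pi^\infty])^2$. Since $\E_m[\sigma\pi^\infty]>0$, this determines $\alpha$.
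\end{proof}

\begin{corollary}[Identical agents]\label{co:sym}
Suppose the agents differ only in initial wealth. Then $r^\infty<0$ if and only if
\begin{equation}\label{eq:mfthreshold}
\theta(1-\delta)\Big(1-\frac{\theta\sigma^2}{\sigma^2+\nu^2}\Big)>1-\theta.
\end{equation}
If \eqref{eq:mfthreshold} fails, the time-zero values of all benchmark equilibria converge to the mean field value $w^1(0)$. If it holds, their possible limits form the interval $[w^1(0),w^0(0)]$, which has positive length.
\end{corollary}

\begin{proof}
For a scalar $\varrho$, the function $w^{[\varrho]}$ does not depend on $n$. Let $n\to\infty$ in \eqref{eq:r} and in Theorem \ref{th:sym}.
\end{proof}

\section{Discussion of the equilibria}\label{se:disc}

Condition \eqref{eq:mfthreshold} requires $\delta<1$ and $\theta>1/2$. For any $\delta<1$ and $\nu>0$, it holds once $\theta$ is close to one. With relative risk aversion $3$ and $\sigma=\nu$, it reads $\theta>(5-\sqrt{13})/2\approx0.70$. By continuity, when $\sigma>0$ the hypotheses of Theorem \ref{th:mf} hold for every population whose types are close enough to such a type.

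The threshold can also be read from the consumption formula of \cite{LS}. For identical agents, the strong equilibrium has
\[
\beta=\frac{(1-\delta)r}{1+\theta(\delta-1)}.
\]
For a Merton investor, $\beta$ has the sign of $1-\delta$. Lacker and Soret point out that competition can make an agent consume as though she were on the other side of logarithmic utility. By Theorem \ref{th:sym}, other benchmark equilibria exist exactly when competition has reversed the sign of $\beta$.

For identical agents, each constructed benchmark equilibrium gives everyone more than the strong equilibrium does. The upper endpoint in Theorem \ref{th:sym} is the value of the game in which only the bond is traded. If $\theta=1$ and initial wealths are equal, the corresponding payoff is $(T+\epsilon)/p$. By the inequality of arithmetic and geometric means, no strategies give a higher average payoff. In this case, Markov perfect equilibria attain every payoff from the strong equilibrium up to, but excluding, the social optimum.

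A small example shows why the equation is forward-backward. Take $n=3$, $\theta=1$, $\delta=1/2$, $\mu=\sigma^2=1$ and $\nu^2=3$. Then
\[
\Gamma(\pi)=6-1/\pi,\qquad F(\pi)=5\pi^2-\pi,\qquad \pi^*=1/6,\qquad r=-1/36.
\]
As a function of $w_{zz}=\Gamma(\pi)$, the Hamiltonian increases near $\pi^*$ and decreases for $0<\pi<1/10$. The portfolios $\pi^-=1/50$ and $\pi^+=9/50$ share the level $F=-9/500>r$, so they form a connection. The corresponding value function is slightly convex where agents trade and strongly concave where they do not. The concavity is what deters an agent from taking risk during a calm period. If she took the average wealth as given, as in the mean field game, she would instead hold approximately the Merton portfolio $\delta\mu/\Sigma$ at those times.

Several points are not settled here. The portfolios we construct are only measurable, and we do not know whether continuous ones can behave in the same way. In a benchmark equilibrium the law of $\overline X$ is unique, because its logarithm solves a nondegenerate scalar equation \cite[Exercise 7.3.3]{SV}. For heterogeneous agents we do not prove uniqueness in law, although all our conclusions hold for every weak solution. Finally, Theorem \ref{th:sym}(i) concerns benchmark equilibria only. It does not exclude asymmetric equilibria, or equilibria that depend on the whole wealth vector, when $r\ge0$.

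\begin{thebibliography}{99}
\bibitem{BH} E. Bayraktar and H. Horikawa, \emph{Quantitative convergence rates for extended mean field games with volatility control}, arXiv:2601.07028.
\bibitem{BS} A. Bressan and W. Shen, \emph{Semi-cooperative strategies for differential games}, Internat. J. Game Theory 32 (2004).
\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}, Princeton University Press, 2019.
\bibitem{CR} P. Cardaliaguet and C. Rainer, \emph{An example of multiple mean field limits in ergodic differential games}, arXiv:1907.09785.
\bibitem{DM} B. Dacorogna and P. Marcellini, \emph{Implicit Partial Differential Equations}, Birkh\"auser, 1999.
\bibitem{DLS} C. De Lellis and L. Sz\'ekelyhidi Jr., \emph{The Euler equations as a differential inclusion}, Ann. of Math. 170 (2009).
\bibitem{Djete} M. F. Djete, \emph{Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls}, arXiv:2108.02992.
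\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{Fu} G. Fu, \emph{Mean field portfolio games with consumption}, Math. Financ. Econ. 17 (2023).
\bibitem{FH} G. Fu and U. Horst, \emph{Mean field portfolio games with Epstein--Zin preferences}, arXiv:2505.07231.
\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer, \emph{When are nonanonymous players negligible?}, J. Econom. Theory 79 (1998).
\bibitem{Hollig} K. H\"ollig, \emph{Existence of infinitely many solutions for a forward backward heat equation}, Trans. Amer. Math. Soc. 278 (1983).
\bibitem{JT} J. Jackson and L. Tangpi, \emph{Quantitative convergence for displacement monotone mean field games with controlled volatility}, Math. Oper. Res. 49 (2024).
\bibitem{Kirchheim} B. Kirchheim, \emph{Rigidity and Geometry of Microstructures}, Habilitation thesis, Leipzig, 2003.
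\bibitem{Krylov} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{Krylov86} N. V. Krylov, \emph{On estimates of the maximum of a solution of a parabolic equation and estimates of the distribution of a semimartingale}, Math. USSR Sb. 58 (1987).
\bibitem{Lacker} D. Lacker, \emph{On the convergence of closed-loop Nash equilibria to the mean field game limit}, Ann. Appl. Probab. 30 (2020).
\bibitem{LLF} D. Lacker and L. Le Flem, \emph{Closed-loop convergence for mean field games with common noise}, Ann. Appl. Probab. 33 (2023).
\bibitem{LS} D. Lacker and A. Soret, \emph{Many-player games of optimal consumption and investment under relative performance criteria}, Math. Financ. Econ. 14 (2020).
\bibitem{LZ} D. Lacker and T. Zariphopoulou, \emph{Mean field and $n$-agent games for optimal investment under relative performance criteria}, Math. Finance 29 (2019).
\bibitem{MRS} S. M\"uller, M. O. Rieger and V. \v Sver\'ak, \emph{Parabolic systems with nowhere smooth solutions}, Arch. Ration. Mech. Anal. 177 (2005).
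\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.
\end{thebibliography}

\end{document}
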